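# Asymptotically Optimal Scheduling for Multi-Task Parallel Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited fork-join model, a job places one task on each of $k$ servers drawn at random from $n$, and leaves when its last task is done. We determine, up to a factor $1+o(1)$, the smallest mean job delay that any scheduling policy can achieve, even one that preempts and knows the whole future. Arrivals are Poisson, service times are i.i.d. with cdf $G$ and finite variance, the load $\rho<1$ is fixed, and $k\to\infty$ with $k\le n$. The classic fork-join queue, $k=n$, is included.

For light-tailed service times, we prove that FIFO is asymptotically optimal whenever $k=o(n)$ or the service times are unbounded. For heavy-tailed service times whose excess distribution is subexponential, the optimal mean delay is asymptotic to
$$\int_0^\infty \frac{1-G(x)^k}{1-\rho\, G(x)^k}\,dx .$$
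This value is attained by a new online policy that sees no service time in advance. In the heavy-tailed case we also find the optimum when servers cannot share information about service times. It is larger by a factor of at most $1+\rho$, and strictly larger for power-law tails.

## 1 Introduction

### The problem

Jobs arrive at a cluster of $n$ servers as a Poisson process. A job has $k\le n$ tasks, which go to $k$ different servers picked at random, and its delay is the time until the last of them finishes. Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant [1] named this the *limited fork-join* model and analyzed it under First-In, First-Out (FIFO) service. They showed that treating the task delays as independent gives an upper bound on job delay, and that the bound is asymptotically tight when $k=o(n^{1/4})$.

We ask how much of this delay is necessary. If the servers may process their tasks in any order, **what is the smallest possible mean job delay, and which policy achieves it?**

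### Motivation

In a storage system, the location of the data decides which servers a request must visit, so the order of service is the main remaining control. Proposed schedulers differ widely. Some stay close to FIFO [10], some favor the job with the smallest bottleneck [8, 11], and some favor the job that has received the least service [9].

For $k=1$, Shortest Remaining Processing Time (SRPT) is optimal [14]. For large $k$, we know of no asymptotically exact benchmark against which such schedulers can be measured. Without one, it is hard to say what is gained by preemption, by knowing task sizes, or by communication between servers.

### Our approach and what makes this problem hard

A policy pays for late jobs, not for late tasks. It can therefore try to put all the late tasks into a few jobs. Lower bounds for a single queue do not rule this out. Arguments based on independence or positive association do not apply either, since a policy can correlate the task delays on purpose.

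**Lower bounds.** We freeze the system at one instant and consider the set of jobs that are present. Whatever the policy, removing this set must leave an input that every server could have finished. Each job touches $k$ servers, so there are few candidate sets compared with the number of constraints, and we can take a union bound over all of them. The tool is the *negative* association of balls in bins, the property that was an obstacle in [1].

**An optimal policy for heavy tails.** A very large task holds up many small ones. Serving the small tasks first slows down the large task, which is the one its job is waiting for. However, a small task can wait at no cost until the largest task of *its own* job is done. Our policy, *Timed Promotion*, runs FIFO and promotes a job at about that moment. It estimates the moment from the service the job's tasks have received so far. A job promoted too early can spoil the estimates of other jobs, so we must show that such errors do not cascade. The same balls-and-bins lemma does this.

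### Results

All results are for fixed load, finite-variance service times and $k\to\infty$.

Theorem 1 concerns light tails. It shows that FIFO is asymptotically optimal among all policies when $k=o(n)$ or the service times are unbounded, and it identifies the optimal delay. For exponential service and $k=o(n)$, the mean of the independence upper bound of [1] is thus, to first order, a *lower* bound for every policy.

Theorem 2 concerns heavy tails with a subexponential excess distribution, for any $n\ge k$. It gives the optimal delay explicitly and shows that Timed Promotion attains it. Knowledge of task sizes and of future arrivals therefore has no first-order value.

Theorem 3 gives, under the same assumptions, the optimum over policies in which a server knows only its own service times. For power-law tails, every such policy is suboptimal. This includes FIFO, processor sharing and SRPT run at each server.

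### Organization of the paper

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the theorems. Sections 5 and 6 contain the proofs for light and heavy tails. Section 7 concludes, and Appendix A lists the standard facts we use.

## 2 Related Work

**Limited fork-join model.** The bounds of Rizk et al. [2] and the asymptotics of Wang et al. [1] are for FIFO. Weng and Wang [3] reduce delay by choosing where tasks are sent, whereas we take the placement as given. Raaijmakers et al. [4] find the tail index of the delay under FIFO and preemptive LIFO, for regularly varying service times and a fixed number of servers.

**Classic fork-join model.** For $k=n$ and light tails, the logarithmic growth of the FIFO delay is classical [5], and Schol et al. [6] prove limit theorems for it. The FIFO estimate in Theorem 1 is routine; the new part is the lower bound. Baccelli, Liu and Towsley [7] show that FIFO is optimal when all jobs use the same servers, but only among nonpreemptive policies that do not use service times.

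**Coflows and concurrent open shop.** The closest result is due to Liang and Modiano [12]. For an $N\times N$ switch with light-tailed flows, they prove that the optimal coflow delay has order $\log N$, and they leave heavy tails open. Their lower bound is the time a job needs in an empty system. In our model that bound can be $O(1)$ while the optimum has order $\ln k$. With worst-case inputs, our problem is the concurrent open shop flow-time problem [13]. Viewing the unfinished jobs as a cover of the overloaded intervals is an idea from worst-case scheduling; see Bansal and Pruhs [15].

**Tail-optimal scheduling.** In a single queue, FIFO has the best decay rate of delay under light tails [16] but performs badly under heavy tails [17]. These results concern one task, and they do not bound the maximum of $k$ task delays whose dependence the policy controls. Timed Promotion has ingredients in common with two practical schemes: ranking coflows by attained service [9], and switching from FIFO to LIFO under backlog [18].

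## 3 Model and Notation

| Symbol | Meaning |
|---|---|
| $n$, $k$ | number of servers, tasks per job |
| $\lambda$, $\Lambda=n\lambda/k$ | task arrival rate at a server, job arrival rate |
| $X$, $G$, $1/\mu$ | a service time, its cdf, its mean |
| $\rho=\lambda/\mu$ | load |
| $M$, $F=G^k$, $b$ | largest service time in a job, its cdf, its mean |
| $\xi_{ji}$ | work that job $j$ brings to server $i$ |
| $T$, $Q$ | job delay, number of jobs present at time $0$ |

**Basic notation.** We write $\bar F=1-F$ and $F^{-1}(\kappa)=\min\{x:F(x)\ge\kappa\}$, and use $\wedge,\vee$ for minimum and maximum. Limits are taken as $k\to\infty$, with $\lambda$ and $G$ fixed and $n=n(k)\ge k$. Note that $\Lambda\ge\lambda$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

**Limited fork-join model.** We use the input model of [1], on the whole time axis. Jobs form a Poisson process of rate $\Lambda$, and each selects a uniformly random set of $k$ servers. Service times are positive and i.i.d., with $\mathbb E[X^2]<\infty$ and $\rho<1$. We set $\xi_{ji}=0$ if job $j$ does not select server $i$.

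Let $M_j=\max_i\xi_{ji}$. The *bottleneck* $i(j)$ of job $j$ is the server attaining this maximum, with ties broken at random. It is uniformly distributed and independent of $M_j$. When we look back from time $0$, we number the past jobs by their ages $a_1<a_2<\cdots$.

**Tail assumptions.** Let $X_e$ have the excess distribution, $\bar G_e(x)=\mu\int_x^\infty\bar G(y)\,dy$. We consider the two standard cases for the M/G/1 queue.

- **(L)** $\mathbb E[e^{\theta X}]<\infty$ for some $\theta>0$.
- **(H)** $G_e$ is subexponential: $\mathbb P(X_e+X_e'>x)\sim2\bar G_e(x)$ as $x\to\infty$, where $X_e'$ is an independent copy.

Assumption (H) covers regularly varying tails, lognormal distributions, and Weibull distributions with shape below $1$ [21].

**Policies.** A *policy* divides each server's unit capacity among the tasks present at that server. It may preempt, idle, randomize, and depend on the entire input, including the future. We work in steady state, meaning that the schedule is jointly stationary with the input. By Little's law,
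$$\mathbb E[T]=\mathbb E[Q]/\Lambda. \tag{1}$$
Let $\mathrm{OPT}$ be the infimum of $\mathbb E[T]$ over all policies.

A policy is *blind* if it is online and learns a service time only by serving the task. It may use the model parameters.

A policy is *local* if the schedule of each server is a function of the service times at that server and of the following common data: all arrival times, all server selections, and randomness independent of the input. Let $\mathrm{OPT}_{\rm loc}$ be the infimum of $\mathbb E[T]$ over local policies.

## 4 Main Results

For $p\in(0,1]$ define
$$\psi_p(\theta)=\frac\lambda p\ln\bigl(1-p+p\,\mathbb E[e^{\theta X}]\bigr),\qquad \psi_0(\theta)=\lambda\bigl(\mathbb E[e^{\theta X}]-1\bigr), \tag{2}$$
and for $p\in[0,1]$ let $\theta_p=\sup\{\theta>0:\psi_p(\theta)\le\theta\}$.

**Theorem 1.** *Assume (L), $k/n\to p\in[0,1]$, and $\mathbb P(X>p/\lambda)>0$. Then $0<\theta_p<\infty$ and*
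$$\mathrm{OPT}\sim\mathbb E[T^{\rm FIFO}]\sim\frac{\ln k}{\theta_p}.$$

The last assumption is automatic if $p=0$ or $X$ is unbounded. For unbounded $X$, passing to subsequences gives $\mathrm{OPT}\sim\mathbb E[T^{\rm FIFO}]$ for every $n\ge k$.

For heavy tails, define
$$\phi(x)=\int_0^x\frac{dy}{1-\rho F(y)},\qquad L=\mathbb E[\phi(M)]=\int_0^\infty\frac{1-G(x)^k}{1-\rho\,G(x)^k}\,dx. \tag{3}$$

**Definition (Timed Promotion).** The policy $\mathrm{TP}(\epsilon,\kappa_1,\kappa_2)$ has parameters $\epsilon\in(0,1/2)$ and $0<\kappa_1\le\kappa_2<1$. Let $m_1=F^{-1}(\kappa_1)$, $m_2=F^{-1}(\kappa_2)$ and $\hat x=(x\vee m_1)\wedge m_2$. Let $\hat F$ be the cdf of $\hat M$, and put
$$r(x)=\epsilon b+\int_0^x\frac{dy}{1-\rho\hat F(y)}. \tag{4}$$

1. Let $Y(t)$ be the largest amount of service that any one task of a job, finished or not, has received by age $t$. The job and its tasks are *promoted*, permanently, at the first age $t$ with $t\ge r(\hat Y(t))$.
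2. A server holding promoted tasks serves the one that arrived last. Otherwise it serves the task that arrived first. Service is preemptive-resume.

This policy is blind. If $\kappa_1=\kappa_2$, every job is promoted at the same age, and the policy is also local.

**Theorem 2.** *Assume (H), and let $n\ge k$ be arbitrary. Then*
$$\mathrm{OPT}\sim L.$$
*If $\epsilon\to0$ slowly enough as $k\to\infty$, then $\mathrm{TP}(\epsilon,\epsilon,1-\epsilon)$ has $\mathbb E[T]\sim L$. Moreover, under this policy a job's delay $T$ and its largest service time $M$ satisfy $\mathbb E|T-\phi(M)|=o(L)$.*

For local policies, define
$$L_{\rm loc}=\min_{d\ge0}\Bigl\{d+\frac{\mathbb E(M-d)^+}{1-\rho}\Bigr\}=\int_0^\infty\Bigl(1\wedge\frac{\bar F(x)}{1-\rho}\Bigr)dx. \tag{5}$$
The minimum is attained at $d=F^{-1}(\rho)$. Both $L$ and $L_{\rm loc}$ lie in $[b,\,b/(1-\rho)]$, and comparing the integrands gives $L\le L_{\rm loc}\le(1+\rho)L$.

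**Theorem 3.** *Assume (H), and let $n\ge k$ be arbitrary. Then $\mathrm{OPT}_{\rm loc}\sim L_{\rm loc}$. If $\epsilon\to0$ slowly enough, the blind local policy $\mathrm{TP}(\epsilon,\rho,\rho)$ has $\mathbb E[T]\sim L_{\rm loc}$.*

These formulas simplify for the usual distributions.

**Corollary 1.**

1. *For exponential service times and $k=o(n)$, $\mathrm{OPT}\sim(\ln k)/(\mu-\lambda)$.*
2. *For lognormal service times, and for Weibull service times with shape below $1$, $\mathrm{OPT}\sim\mathrm{OPT}_{\rm loc}\sim b$. Queueing then adds nothing to first order, at any load $\rho<1$.*
3. *If $\bar G$ is regularly varying with index $-\alpha$, where $\alpha>2$, then*
$$\mathrm{OPT}\sim b\sum_{m\ge1}(1-\rho)\rho^{m-1}m^{1/\alpha},$$
*and $\mathrm{OPT}_{\rm loc}/\mathrm{OPT}$ converges to a limit in $(1,1+\rho]$.*

## 5 Light Tails: Proof of the Optimality of FIFO

### 5.1 Lemma Needed for Theorem 1

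The following balls-and-bins lemma is also used twice in Section 6.

**Lemma 1.** *Consider $N$ jobs with independent selections and service times, a fixed set $\mathcal R$ of servers, and a fixed family $\mathcal F$ of sets of these jobs. For $S\in\mathcal F$ and $i\in\mathcal R$, let $B_i(S)$ be an event determined by $(\xi_{ji})_{j\le N}$. Suppose that these events are all increasing, or all decreasing. Let $Z(S)$ count the $i\in\mathcal R$ for which $B_i(S)$ occurs.*

*(a) If all the events have probability at least $q$, then $\mathbb P(\min_SZ(S)=0)\le|\mathcal F|e^{-q|\mathcal R|}$.*

*(b) If all have probability at most $e^{-2\gamma}$, where $\gamma>0$, then $\mathbb E[\max_SZ(S)]\le(\ln|\mathcal F|+|\mathcal R|e^{-\gamma})/\gamma$.*

*Proof.* We use negative association, property (P1) of Appendix A. In case (a) it gives $\mathbb P(Z(S)=0)\le(1-q)^{|\mathcal R|}$, and we sum over $S$. In case (b) it gives $\mathbb E[e^{\gamma Z(S)}]\le(1+e^{-\gamma})^{|\mathcal R|}$. By Jensen's inequality, $\gamma\,\mathbb E[\max_SZ(S)]\le\ln\sum_S\mathbb E[e^{\gamma Z(S)}]$, and (b) follows. ∎

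If $\mathcal F$ consists of all sets of at most $g$ jobs, then $|\mathcal F|\le\binom{N+g}{g}$, so
$$\ln|\mathcal F|\le g\ln\bigl(e(1+N/g)\bigr). \tag{6}$$

### 5.2 Proof of Theorem 1

The function $\psi_p$ is convex, with $\psi_p(0)=0$ and $\psi_p'(0)=\rho<1$. The assumption $\mathbb P(X>p/\lambda)>0$ gives $\psi_p(\theta)>\theta$ for large $\theta$. Hence $0<\theta_p<\infty$. We will use the identity
$$\mathbb E[e^{\theta\xi_{ji}}]=\exp\bigl(\psi_{k/n}(\theta)/\Lambda\bigr).$$

**Upper bound for FIFO.** Fix $0<\theta<\theta_p$. By convexity $\psi_p(\theta)<\theta$, so there is $\delta>0$ with $\psi_{k/n}(\theta)\le(1-\delta)\theta$ for large $k$. The workload that a job arriving at time $0$ finds at server $i$ is at most $W_i'+W''$, where, with $a_0=0$,
$$W_i'=\max_{m\ge0}\sum_{j\le m}\Bigl(\xi_{ji}-\frac{1-\delta}\Lambda\Bigr),\qquad W''=\max_{m\ge0}\Bigl(\frac{(1-\delta)m}\Lambda-a_m\Bigr).$$

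The law of $\Lambda W''$ does not depend on $k$ and has finite mean by (P4), so $\mathbb E[W'']=O(1)$. The maximal inequality for the exponential supermartingale gives $\mathbb P(W_i'>x)\le e^{-\theta x}$. Adding the task's own service time $X_i$, we get $\mathbb P(W_i'+X_i>x)\le\mathbb E[e^{\theta X}]e^{-\theta x}$. A union bound over the $k$ tasks yields
$$\mathbb E[T^{\rm FIFO}]\le(\ln k)/\theta+O(1).$$

**Lower bound for all policies.** Fix $\theta>\theta_p$ and $0<d<1/\theta$. By monotone convergence, there is $c$ such that $\psi_p(\theta)>\theta$ still holds when $X$ is replaced by $X\wedge c$. In the rest of this proof, $\psi$ and $\xi$ refer to the truncated service times.

By convexity, $v:=\psi_p'(\theta)>1$. Choose constants $u$ and $t$ with
$$d<u(v-1)<1/\theta,\qquad u+d<t<uv.$$
Put $\ell=\ln k$, $m=\lceil\Lambda u\ell\rceil$ and $N=m+\lceil\Lambda d\ell\rceil$. By the law of large numbers, $a_N\le t\ell$ w.h.p.

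Suppose that $a_N\le t\ell$ and $Q\le\Lambda d\ell$. Then some set $S$ of $m$ of the $N$ youngest jobs is complete at time $0$. All its work was done in $[-t\ell,0]$. So none of the events
$$B_i(S)=\{Y_i>t\ell\},\qquad Y_i=\sum_{j\in S}\xi_{ji},\qquad i=1,\dots,n,$$
occurs.

For fixed $S$ and $i$, tilt the law of $Y_i$ by $e^{\theta Y_i}$. The tilted mean is $(m/\Lambda)\psi'_{k/n}(\theta)=(uv+o(1))\ell$, and the tilted variance is $(m/\Lambda)\psi''_{k/n}(\theta)=O(\ell)$. So $Y_i/\ell\to uv>t$ in probability under the tilted law. Undoing the tilt gives
$$\mathbb P(B_i(S))\ge\exp\bigl(-\theta uv\ell+u\psi_p(\theta)\ell-o(\ell)\bigr)\ge k^{-\theta u(v-1)-o(1)}\ge k^{-1+\beta}$$
for some constant $\beta>0$ and all large $k$.

By Lemma 1(a), the probability that some $S$ avoids all $n$ events is at most
$$2^N\exp(-nk^{-1+\beta})=\exp\bigl(O(\Lambda\ln k)-\Lambda k^\beta/\lambda\bigr)\to0.$$
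This event does not involve the policy. By (1), $\mathrm{OPT}\ge(d-o(1))\ln k$. Letting $\theta\to\theta_p$ in both bounds and $d\to1/\theta_p$ proves the theorem. ∎

## 6 Heavy Tails: Proofs of Theorems 2 and 3

**Proof sketch.** For a set $S$ of past jobs, let
$$q_S(a)=|\{j\in S:a_j\le a\}|/\Lambda.$$

(i) Let $S$ be the set of jobs present at time $0$. If a job of age $a$ has left, its bottleneck has served both its largest task and the tasks of all younger jobs outside $S$. Lemma 2 shows that the latter work is usually about $\rho(a-q_S(a))$ or more, however $S$ is chosen.

(ii) So $S$ must contain almost all jobs with $M_j>(1-\rho)a_j+\rho q_S(a_j)$. This acts as a differential inequality for $q_S$, and it forces $q_S(\infty)\ge L-o(b)$.

(iii) Lemma 3 shows that Timed Promotion matches this bound.

**Scales.** Assume (H). For fixed $\kappa\in(0,1)$, the quantile $m=F^{-1}(\kappa)$ satisfies
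$$m\to\infty,\qquad m\le\frac b{1-\kappa},\qquad k\,\bar G_e(m)\le\frac{\mu b}\kappa. \tag{7}$$
The first statement holds because $X$ is unbounded, and the second is Markov's inequality. For the third, integrate $1-G^k\ge k\bar GG^{k-1}\ge\kappa k\bar G$ over $[m,\infty)$. We also have
$$b=O(\sqrt k),\qquad b/\ln k\to\infty. \tag{8}$$
Indeed, $b^2\le k\,\mathbb E[X^2]$. Then (7) with $\kappa=1/2$ gives $\bar G_e(2b)=O(k^{-1/2})$, while $\bar G_e(x)=e^{-o(x)}$ by (P3).

Throughout this section, the constants in $O(\epsilon)$ depend only on $\rho$.

### 6.1 Lemmas Needed for Theorems 2 and 3

**Lemma 2.** *Assume (H). Fix $\epsilon\in(0,1/2)$ and $c>0$ with $\lambda\mathbb E[X\wedge c]\ge\rho-\epsilon$. Call job $j$ heavy if $a_j>\epsilon b$ and $M_j>(1-\rho)a_j$. The following hold w.h.p.*

*(a) For every $a$, at least $\Lambda((1-2\epsilon)a-2\epsilon b)$ jobs have ages in $(\epsilon b,a)$.*

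*(b) For every set $S$ of at most $\Lambda b/(1-\rho)$ past jobs, one can discard at most $\epsilon\Lambda b$ heavy jobs so that the remaining heavy jobs $j$ have distinct bottlenecks and satisfy*
$$\sum_{l\notin S:\ a_l<a_j}(\xi_{l,i(j)}\wedge c)\ \ge\ \rho\bigl(a_j-q_S(a_j)\bigr)-5\epsilon a_j. \tag{9}$$

**Lemma 3.** *Assume (H), and fix $\epsilon,\kappa_1,\kappa_2$. The policy $\mathrm{TP}(\epsilon,\kappa_1,\kappa_2)$ has a steady state, in which a job's delay $T$ and largest service time $M$ satisfy*
$$\mathbb E\bigl(T-r(M\vee m_1)\bigr)^+=o(b).$$

### 6.2 Proof of Theorem 2 Given Lemmas

**Lower bound.** Let $h=\phi^{-1}$ and $q^*(a)=\int_0^a\bar F(h(s))\,ds$, so that $q^*(\infty)=L$. Since $h'=1-\rho F(h)$ almost everywhere,
$$h(a)=(1-\rho)a+\rho q^*(a).$$

Fix $\epsilon$. *Mark* job $j$ if $a_j>\epsilon b$ and $M_j>h(a_j)+5\epsilon a_j$. Marked jobs are heavy, and their ages form a Poisson process with intensity at most $\Lambda\bar F(h(a))$.

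With $\epsilon'=5\epsilon/(1-\rho)$, we have $h(a)+5\epsilon a\le h((1+\epsilon')a)$. So the total amount by which the intensity falls short of $\Lambda\bar F(h(a))$ is at most $\Lambda(\epsilon b+\epsilon'L)$. Since $\Lambda b\to\infty$, Doob's inequality shows that w.h.p., for all $A\ge0$ simultaneously,
$$|\{\text{marked }j:a_j>A\}|\ge\Lambda\bigl(L-q^*(A)-O(\epsilon)b\bigr). \tag{10}$$

Work on the event that (10) and the conclusions of Lemma 2 hold. Let $S$ be the set of jobs present at time $0$ under any policy, and suppose $|S|<\Lambda L$. Then
$$A=\sup\{a\ge0:q_S(a)\ge q^*(a)\}$$
is finite, $q_S(A)\ge q^*(A)$, and $q_S<q^*$ on $(A,\infty)$.

Let $j$ be a marked job with $a_j>A$ that is not discarded in Lemma 2(b). If $j\notin S$, then during $[-a_j,0]$ server $i(j)$ has processed $M_j$ and all the work on the left side of (9). Therefore
$$M_j\le(1-\rho)a_j+\rho q_S(a_j)+5\epsilon a_j\le h(a_j)+5\epsilon a_j,$$
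which is impossible for a marked job. So $j\in S$, and by (10),
$$|S|\ge\Lambda q^*(A)+\Lambda\bigl(L-q^*(A)-O(\epsilon)b\bigr)-\epsilon\Lambda b.$$
Thus w.h.p. every policy has $Q\ge\Lambda(L-O(\epsilon)b)$. As $\epsilon$ is arbitrary, (1) gives $\mathrm{OPT}\ge L-o(b)$.

**Upper bound.** Take $\kappa_1=\epsilon$ and $\kappa_2=1-\epsilon$. Then $\hat F\le F+\epsilon$ everywhere, and $\hat F=0$ below $m_1$. Hence
$$r(M\vee m_1)\le\epsilon b+\Bigl(1+\frac\epsilon{1-\rho}\Bigr)\phi(M)+m_1\mathbf 1\{M<m_1\}.$$
Here $\mathbb P(M<m_1)\le\epsilon$ and $m_1\le2b$. By Lemma 3,
$$\mathbb E(T-\phi(M))^+\le O(\epsilon)b+o(b).$$
If $\epsilon\to0$ slowly enough, this is $o(b)$, so $\mathbb E[T]\le L+o(b)$. Finally,
$$\mathbb E|T-\phi(M)|=2\,\mathbb E(T-\phi(M))^+-(\mathbb E[T]-L),$$
which is $o(b)$ by the lower bound. ∎

### 6.3 Proof of Theorem 3 Given Lemmas

**Upper bound.** For $\kappa_1=\kappa_2=\rho$,
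$$r(M\vee m_1)=\epsilon b+m_1+\frac{(M-m_1)^+}{1-\rho},$$
which has mean $\epsilon b+L_{\rm loc}$. Apply Lemma 3 and let $\epsilon\to0$ slowly.

**Lower bound.** Fix $\epsilon$, and $c$ as in Lemma 2. Take any local policy and let $S$ be the set of jobs present at time $0$. We may assume $\mathbb E|S|\le\Lambda b/(1-\rho)$.

Let $\mathcal G$ be the $\sigma$-field of the common data. Given $\mathcal G$, the servers are independent and the $M_j$ are i.i.d. with cdf $F$. Let $z_j$ be the conditional expected number of unfinished tasks of job $j$ at time $0$. Then
$$\mathbb P(j\in S\mid\mathcal G)\ge1-e^{-z_j}\ge\frac{z_j}{1+z_j}.$$
Let $S_0=\{j:z_j>1/\epsilon\}$ and $d=|S_0|/\Lambda$, both determined by $\mathcal G$. The last display has two consequences.

- A job of $S_0$ lies in $S$ with conditional probability at least $1-\epsilon$. Hence $\mathbb E|S|\ge(1-\epsilon)\mathbb E|S\cup S_0|$.
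- The jobs outside $S_0$ have at most $(1+1/\epsilon)\mathbb E|S|=O(\Lambda b)$ unfinished tasks in expectation. Call a server *clogged* if it holds at least $\epsilon^2b/c$ of these tasks. The expected number of clogged servers is $O(\Lambda)$, so w.h.p. there are at most $\epsilon\Lambda b$.

It suffices to show that w.h.p. $|S\cup S_0|\ge\Lambda(L_{\rm loc}-O(\epsilon)b)$. This is clear if $d>b/(1-\rho)$. Otherwise apply Lemma 2(b) to $S_0$.

Let $j\notin S$ be a heavy job that is not discarded and whose bottleneck is not clogged. That server has finished $M_j$, and all but $\epsilon^2b\le\epsilon a_j$ of the work counted in (9). So
$$M_j\le(1-\rho+6\epsilon)a_j+\rho d.$$
*Mark* the jobs $j\notin S_0$ with $a_j>\epsilon b$ that violate this inequality. They are heavy, so w.h.p. all but $2\epsilon\Lambda b$ of them are in $S$.

Given $\mathcal G$, jobs are marked independently. The conditional variance of their number has expectation $O(\Lambda b)$, so w.h.p. this number is within $\epsilon\Lambda b$ of its conditional mean. Write $\mathbb E_M$ for expectation over an independent $M\sim F$. By Lemma 2(a), the conditional mean is w.h.p.
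$$
\begin{aligned}
&\mathbb E_M\Bigl|\Bigl\{j\notin S_0:\ \epsilon b<a_j<\frac{M-\rho d}{1-\rho+6\epsilon}\Bigr\}\Bigr|\\
&\qquad\ge\Lambda\,\mathbb E_M\Bigl(\frac{(1-2\epsilon)(M-\rho d)}{1-\rho+6\epsilon}-2\epsilon b-d\Bigr)^+
\ \ge\ \Lambda\Bigl(\frac{\mathbb E_M(M-d)^+}{1-\rho}-O(\epsilon)b\Bigr).
\end{aligned}
$$
Adding $|S_0|=\Lambda d$ and using (5) completes the proof. ∎

### 6.4 Proof of Lemmas

#### Proof of Lemma 2

Let $t_m=\epsilon b(1+\epsilon)^m$ for $m\ge0$, and let $N_m$ be the number of jobs of age at most $t_m$. Since $\sum_m1/(\Lambda t_m)\to0$, Chebyshev's inequality shows that w.h.p.
$$(1-\epsilon)\Lambda t_m\le N_m\le2\Lambda t_m \tag{11}$$
for all $m$. For $a\in(t_m,t_{m+1}]$, this gives $N_m\ge(1-2\epsilon)\Lambda a$. Subtracting $N_0\le2\epsilon\Lambda b$ proves (a), which is trivial for $a\le t_0$.

The number of heavy jobs is Poisson with mean at most $\Lambda b/(1-\rho)$, and their bottlenecks are independent and uniform. So the expected number of heavy jobs that share a bottleneck with another heavy job is
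$$O(\Lambda^2b^2/n)=O(\Lambda b^2/k)=o(\Lambda b).$$
Discard these jobs.

Let $\mathcal R_m$ be the set of bottlenecks of heavy jobs with ages in $(t_m,t_{m+1}]$. Condition on $\mathcal R_m$ and on a value of $N_m$ satisfying (11). The work vectors of the $N_m$ youngest jobs are still i.i.d. For a set $S'$ of at most $g=\lceil\Lambda b/(1-\rho)\rceil$ of these jobs, let
$$Y_i(S')=\sum_{l\le N_m,\ l\notin S'}(\xi_{li}\wedge c),\qquad B_i(S')=\{Y_i(S')<\mathbb E[Y_i(S')]-\epsilon t_m\}.$$
The mean of $Y_i(S')$ is $\lambda\mathbb E[X\wedge c](N_m-|S'|)/\Lambda\le2t_m$. By (P2), $B_i(S')$ has probability at most $\exp(-\epsilon^2t_m/(4c))$.

Let $Z_m$ be the maximum over $S'$ of the number of $i\in\mathcal R_m$ for which $B_i(S')$ occurs. Set $Z_m=0$ if $N_m$ violates (11). By (6), the logarithm of the number of sets $S'$ is $O((m+1)\Lambda b)$. Also $\mathbb E|\mathcal R_m|=O(\Lambda b)$. Lemma 1(b) now gives
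$$\sum_{m\ge0}\mathbb E[Z_m]\le\sum_{m\ge0}\frac{O((m+1)\Lambda b)}{\epsilon^2t_m/(8c)}=O(\Lambda)=o(\Lambda b).$$

Given $S$, let $S_m$ be the set of its members of age at most $t_m$. Discard each remaining heavy job $j$ with $a_j\in(t_m,t_{m+1}]$ for which $B_{i(j)}(S_m)$ occurs. On (11), this removes at most $\sum_mZ_m$ further jobs, whatever $S$ is. By Markov's inequality, the total number discarded is w.h.p. at most $\epsilon\Lambda b$ for every $S$.

For a heavy job that is kept, the left side of (9) is at least
$$(\rho-\epsilon)\Bigl(\frac{N_m}\Lambda-q_S(t_m)\Bigr)-\epsilon t_m\ \ge\ \rho\bigl((1-2\epsilon)a_j-q_S(a_j)\bigr)-3\epsilon a_j.$$
This proves (9). ∎

#### Proof of Lemma 3

**Step 0: Steady state and notation.** The policy never idles a nonempty server, so the workloads are the stationary M/G/1 workloads of FIFO. Work that arrived before a given time has priority over later unpromoted tasks and yields to later promoted tasks, whatever its own status. Hence the evolution of the jobs arriving after that time depends on the past only through the workload vector. This defines the schedule consistently on the whole time axis, as a stationary function of the input.

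We apply the promotion rule to a job even if it has already left. Let $R_j$ be the promotion age of job $j$, and let $R_j^*=r(\hat M_j)$ be its *ideal* promotion age. The function $Y(t)$ is continuous and at most $M_j$. With (7), this gives
$$m_1<r(m_1)\le R_j\le R_j^*\le r(m_2)\le Kb$$
for a constant $K$. Call job $j$ *early* if $R_j<R_j^*$.

Define $u(s)=\rho\int_0^s\mathbb P(r(\hat M)\le t)\,dt$. Then $0\le u'\le\rho$, and substituting $t=r(y)$ gives
$$r(x)-u(r(x))=x+\epsilon b\qquad(x\ge0). \tag{12}$$

Fix $\eta>0$ with $6\eta K\le\epsilon$ and $10\eta\le1-\rho$. Choose $c>0$ with $\lambda\mathbb E(X-c)^+\le\eta$, and let $H=Kb/\eta$.

Tag a job that arrives at time $0$, and label its servers $1,\dots,k$. It finds workloads $W_i$ and has service times $X_i$, with maximum $M$. Its actual and ideal promotion ages are $R$ and $R^*$. Among the tasks that arrive at server $i$ *after* time $0$, define:

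- $A_i(s)$, the total service time of those that arrive by time $s$;
- $A_i^c(s)$, the same sum with each service time $x$ replaced by $(x-c)^+$;
- $U_i(s)$, the total service time of those whose job is promoted by time $s$;
- $U_i^*(s)$, the same sum computed with ideal promotion ages;
- $P_i$, the number of those whose job is early and is promoted by time $H$.

Clearly $U_i^*\le U_i\le A_i$.

**Step 1: The flow of promoted work.** Independent random variables are positively associated, so for almost every $s$,
$$\frac d{ds}\mathbb E[U_i^*(s)]=\lambda\,\mathbb E\bigl[X_1\mathbf 1\{r(\hat M)\le s\}\bigr]\le u'(s).$$
Also $\mathbb E[U_i^*(s)]\ge\rho(s-Kb)$. Let
$$V_i=\max_{\Phi\in\{A_i,A_i^c,U_i^*\}}\ \sup_{s\ge0}\bigl(|\Phi(s)-\mathbb E\Phi(s)|-\eta s\bigr).$$
These variables are independent of the workloads and service times of the tagged job.

They are also uniformly integrable as $k$ varies. For $A_i$ and $A_i^c$, this follows from (P4), since their laws do not depend on $k$. For $U_i^*$, add the independent contribution of the tasks that arrived before time $0$ and are ideally promoted after it. By the displacement theorem for Poisson processes, the sum has the law of $A_i$. By Jensen's inequality, the supremum for $U_i^*$ is at most the conditional expectation, given $U_i^*$, of the supremum for the sum. This gives uniform integrability.

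For $s\le H$,
$$U_i(s)-U_i^*(s)\le cP_i+A_i^c(s)\le cP_i+2\eta s+V_i.$$
For $s>H$,
$$U_i(s)-U_i^*(s)\le A_i(s)-U_i^*(s)\le Kb+2\eta s+2V_i\le3\eta s+2V_i.$$
Combining these bounds, for all $0\le\sigma\le s$,
$$U_i(s)-U_i(\sigma-)\le u(s)-u(\sigma)+5\eta s+\Delta_i,\qquad\Delta_i:=4V_i+cP_i. \tag{13}$$

**Step 2: Two bounds on a task delay.** Let $T_i$ be the delay of the tagged task at server $i$. It is finite because busy periods are finite. Let
$$J=\{i\le k:W_i+X_i>m_1\}.$$
No later job is promoted by time $m_1$, so $T_i\le m_1$ for $i\notin J$. Now suppose $T_i>R^*$.

During $[0,T_i]$, the server processes only earlier work, the tagged task, and promoted later tasks. So $T_i\le W_i+X_i+U_i(T_i)$. By (12), $T_i-u(T_i)\ge\hat M+(1-\rho)(T_i-R^*)$. Using (13) with $\sigma=0$, we obtain
$$(1-\rho)(T_i-R^*)\le W_i+X_i-\hat M+5\eta T_i+\Delta_i.$$

Next, let $\sigma$ be the supremum of the times in $[0,R^*]$ at which the server holds no promoted later task. The tagged task is promoted by time $R^*$. So during $(\sigma,T_i]$, the server processes only the tagged task and later tasks promoted in $[\sigma,T_i]$. By (13) and $u'\le\rho$,
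$$(1-\rho)(T_i-R^*)\le(1-\rho)(T_i-\sigma)\le X_i+5\eta T_i+\Delta_i.$$

Put $D=r(M\vee m_1)=R^*+(M-m_2)^+/(1-\rho)$. Note that $\hat M+(M-m_2)^+=M\vee m_1\ge X_i\vee m_1$. The two bounds therefore give
$$(1-\rho)(T_i-D)\le\Gamma_i+5\eta T_i+\Delta_i,\qquad\Gamma_i:=\min\{X_i,\ W_i,\ W_i+X_i-m_1\}^+.$$
Take the maximum over $i$ and use $T\le D+(T-D)^+$. This yields
$$\frac{1-\rho}2\,(T-D)^+\le5\eta D+\max_{i\le k}\Gamma_i+4\max_{i\in J}V_i+c\max_{i\le k}P_i, \tag{14}$$
where an empty maximum is $0$. We have $\mathbb E[D]=O(b)$, and $\eta$ can be arbitrarily small. It remains to show that, for fixed $\eta$, each of the three maxima has mean $o(b)$.

**Step 3: The first two maxima.** Let $W$ be a stationary workload, independent of $X$ and $X_e$. For all real $x$, we have $\mathbb P(X>x+1)\le(1\vee\mu^{-1})\mathbb P(X_e>x)$. By (P3) and (7),
$$\mathbb E|J|=O\bigl(k\,\mathbb P(W+X_e>m_1-1)\bigr)=O\bigl(k\bar G_e(m_1)\bigr)=O(b).$$
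Independence and uniform integrability then give
$$\mathbb E\max_{i\in J}V_i\le\sqrt b+\mathbb E|J|\cdot\mathbb E(V_1-\sqrt b)^+=o(b).$$

Next let $y=\sqrt b\wedge m_1$, which tends to infinity. Given $W_1=w$, the variable $(\Gamma_1-y)^+$ vanishes if $w\le y$. Otherwise its mean is at most
$$\mathbb E\bigl(X-y-(m_1-w)^+\bigr)^+=\bar G_e\bigl(y+(m_1-w)^+\bigr)/\mu.$$
Hence
$$
\begin{aligned}
\mu\,\mathbb E(\Gamma_1-y)^+&\le\mathbb P(W>y,\ X_e>y,\ W+X_e>m_1)\\
&\le\mathbb P(W+X_e>m_1)-\mathbb P(W>m_1,\,X_e\le y)-\mathbb P(X_e>m_1,\,W\le y)\\
&=\Bigl(\frac1{1-\rho}-\frac\rho{1-\rho}-1+o(1)\Bigr)\bar G_e(m_1)=o(b/k),
\end{aligned}
$$
by (P3) and (7). Thus $\mathbb E\max_i\Gamma_i\le y+k\,\mathbb E(\Gamma_1-y)^+=o(b)$.

**Step 4: Early promotions do not cascade.** We show that $\mathbb E\max_iP_i=o(b)$, by an expansion argument of the kind used for expander codes [24].

*What makes a job early.* Suppose the tagged job is early. Then $R=r(x)$, where $x=\hat Y(R)$ satisfies $m_1\le x<\hat M$. It follows that $Y(R)\le x<M$. So at time $R$, the task at the bottleneck $i$ is unfinished and has received at most $x$ units of service. Therefore $R\le W_i+x+U_i(R-)$.

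Let $P'$ count the later tasks at this server whose jobs are early and are promoted strictly before time $R$. Then
$$U_i(R-)\le U_i^*(R)+A_i^c(R)+cP'\le u(R)+3\eta Kb+2V_i+cP'.$$
By (12) and the choice of $\eta$,
$$\epsilon b/2\le W_i+2V_i+cP'.$$
Call a job *unlucky* if $W_i+2V_i>\epsilon b/4$ at its bottleneck. The bottleneck is independent of the variables $W_i$ and $V_i$, so this has probability $O(1/b)$. An early job that is not unlucky has $P'\ge\epsilon b/(4c)$.

*Small sets of jobs crowd few servers.* Consider now the time-stationary system, and define the quantities above for each job relative to its own arrival time. Let $\mathcal J$ be the set of jobs arriving in $[0,2H]$. Let $\mathcal E$ be the set of those that are early and are promoted by time $2H$.

Fix $0<\beta\le\epsilon/(4c)$ and $0<\delta\le e^{-3}\beta/(2\lambda)$, and put $g=\lceil\delta\Lambda b\rceil$. Say that $S\subseteq\mathcal J$ *crowds* a server if it sends at least $\beta b$ tasks there. A fixed set of at most $g$ jobs sends a given server a binomial number of tasks, with mean at most $2\delta\lambda b$ for large $k$. By (P2), it crowds that server with probability at most $e^{-2\beta b}$.

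Let $Z$ be the largest number of servers crowded by a set of at most $g$ jobs of $\mathcal J$. Apply Lemma 1(b) given $|\mathcal J|$, followed by (6) and Jensen's inequality. Since $ne^{-\beta b}=o(\Lambda)$ by (8), we get
$$\mathbb E[Z]\le(\omega(\delta)+o(1))\Lambda,\qquad\omega(\delta):=\frac\delta\beta\ln\Bigl(e\Bigl(1+\frac{2K}{\eta\delta}\Bigr)\Bigr).$$
Note that $\omega(\delta)\to0$ as $\delta\to0$.

*Few jobs are early.* Suppose $|\mathcal E|\ge g$, and let $S$ consist of the first $g$ members of $\mathcal E$ in order of promotion. The jobs counted by $P'$ for a member of $S$ also belong to $S$. So each member of $S$ is of one of three kinds:

1. it is unlucky;
2. it shares its bottleneck with another job of $\mathcal J$;
3. it has an unshared bottleneck, which $S$ crowds.

The expected numbers of jobs of the first two kinds in $\mathcal J$ are $O(\Lambda)$ and at most $(2\Lambda H)^2/n=o(\Lambda b)$. At most $Z$ jobs are of the third kind. By Markov's inequality, $\mathbb P(|\mathcal E|\ge g)\to0$.

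*Few jobs meet many early ones.* A job that arrives in $[0,H]$ and has $\max_iP_i\ge\beta b$ has a task at a server crowded by $\mathcal E$. Let $\Pi_i$ be the number of tasks that $\mathcal J$ sends to server $i$; it is Poisson with mean $2\lambda H$. The number of such jobs is at most
$$|\mathcal J|\,\mathbf 1\{|\mathcal E|\ge g\}+4\lambda HZ+\sum_{i=1}^n(\Pi_i-4\lambda H)^+.$$
The first term has mean $o(\Lambda b)$ by the Cauchy–Schwarz inequality. So does the last, by (P2) and (8). By Campbell's formula, the expected number of such jobs is $\Lambda H$ times the corresponding probability for the tagged job. Hence
$$\mathbb P(\max_iP_i\ge\beta b)\le4\lambda\,\omega(\delta)+o(1).$$
Letting $\delta\to0$ and then $\beta\to0$ shows that $\max_iP_i/b\to0$ in probability.

Finally, each $P_i$ is at most a Poisson variable with mean $\lambda H$. By (P2) and (8),
$$\mathbb E\max_iP_i\le\mathbb E\bigl[(\max_iP_i)\wedge2\lambda H\bigr]+ke^{-\lambda H/3}=o(b).$$
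Together with (14), this proves the lemma. ∎

### 6.5 Proof of Corollary 1

For exponential service times, $\psi_0(\theta)=\lambda\theta/(\mu-\theta)$ for $\theta<\mu$. So $\theta_0=\mu-\lambda$, which gives part 1.

In parts 2 and 3, extreme value theory with convergence of means [22, Chapters 1–2] shows that $M/b$ converges in distribution to a variable $\zeta$ with mean $1$. In part 2, $\zeta=1$. In part 3, $\zeta$ is a multiple of a Fréchet variable of index $\alpha$.

By Scheffé's lemma, $\bar F(bx)\to\mathbb P(\zeta>x)$ in $L^1(0,\infty)$. The integrands in (3) and (5) are Lipschitz functions of $\bar F$. So $L/b$ and $L_{\rm loc}/b$ converge to the corresponding integrals for $\zeta$. For $\zeta=1$, both equal $1$.

For part 3, use the identity
$$\frac{1-F}{1-\rho F}=\sum_{m\ge1}(1-\rho)\rho^{m-1}(1-F^m) \tag{15}$$
and the fact that the maximum of $m$ independent copies of $\zeta$ has the law of $m^{1/\alpha}\zeta$. The integrand in (5) is strictly larger than that in (3) wherever $0<F<1$. So the limiting ratio exceeds $1$. ∎

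### 6.6 Explaining the Formula and Possible Extensions

By (15), $L$ is the mean size of the largest task in a geometric number of jobs, where the geometric number has mean $1/(1-\rho)$.

The function $\phi$ describes the slowdown of a job's largest task. By the time this task has received $x$ units of service, later tasks are falling due at a fraction $F(x)$ of their arrival rate. The others can still wait, so the task runs at rate $1-\rho F(x)$. The SRPT residence time in the M/G/1 queue has the same integral form.

SRPT run at each server does not use this slack. Let $t$ be the age at which a job's largest task has $c$ units left. By then, SRPT has finished all later tasks of size at most $c$ at that server. For any $\eta>0$ and $c$ large enough, (P4) shows that their work is at least $(\rho-\eta)t-V$, where $\mathbb E[V]=O(1)$. So $(1-\rho+\eta)t\ge M-c-V$, and
$$\mathbb E[T^{\rm SRPT}]\ge(1-o(1))\frac b{1-\rho}.$$
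In contrast, Corollary 1 and Jensen's inequality give $\mathrm{OPT}\le(1+o(1))\,b\,(1-\rho)^{-1/\alpha}$ for tail index $\alpha>2$. With $\alpha=3$ and $\rho=0.9$, SRPT asymptotically needs at least $10b$, while Timed Promotion needs at most $2.16b$.

Our results are first-order, and we give no convergence rates. The lower bounds of Theorems 2 and 3 use only $b\to\infty$ and $b=o(k)$, but the analysis of Timed Promotion uses (H) and the finite variance. We do not determine the optimum for infinite variance, for distributions satisfying neither (L) nor (H), or for the bounded case $X\le p/\lambda$ excluded from Theorem 1.

## 7 Conclusions

We found the optimal mean job delay in the limited fork-join model to first order, as the number of tasks per job grows at fixed load. Under the light-tail conditions of Theorem 1, no scheduler improves on FIFO. Under the heavy-tail condition (H), the optimum has an explicit form and a blind policy attains it. In both cases, advance knowledge of service times has no first-order value. Sharing information between servers does have such value for power-law tails, and Theorem 3 measures it.

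The lower bounds require no analysis of a policy's dynamics, since they only count the sets of jobs that could be present at one instant. The same method may apply to coflows in switches and to coded storage systems.

## Appendix A: Negative Association and Other Standard Properties

**(P1) Negative association [19].** The indicators of a uniformly random $k$-subset are negatively associated. This property is preserved by independent unions, and by increasing functions of disjoint groups of variables. Hence the family $(\xi_{ji})$ is negatively associated. In particular, let $f_i\ge0$ be a function of $(\xi_{ji})_j$, with the $f_i$ all increasing or all decreasing. Then $\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i$.

**(P2) Chernoff bounds.** Let $Y$ have mean at most $v$.

- If $Y$ is a sum of independent variables in $[0,c]$, then $\mathbb P(Y\le\mathbb EY-y)\le e^{-y^2/(2cv)}$ for $y\ge0$.
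- If $Y$ is binomial, then $\mathbb P(Y\ge y)\le(ev/y)^y$ for $y\ge v$.
- If $Y$ is Poisson, then $\mathbb E(Y-2v)^+\le\mathbb E[2^{Y-2v}]\le e^{-v/3}$.

**(P3) The M/G/1 workload [20, 21, 23].** The stationary workload $W$ has finite mean when $\mathbb E[X^2]<\infty$. With $X_e$ independent of $W$, it satisfies $\mathbb P(W>x)=\rho\,\mathbb P(W+X_e>x)$ for $x\ge0$. Under (H), as $x\to\infty$,
$$\mathbb P(W>x)\sim\frac\rho{1-\rho}\bar G_e(x),\qquad\bar G_e(x-1)\sim\bar G_e(x),\qquad\bar G_e(x)=e^{-o(x)}.$$

**(P4) Maxima with negative drift [23].** Let $\Phi$ be a random walk or a compound Poisson process, started at $0$, whose jumps have finite variance. Then $\sup_{s\ge0}(|\Phi(s)-\mathbb E\Phi(s)|-\eta s)$ has finite mean for every $\eta>0$.
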